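# The Price of Looking Ahead in One Trial: Sharp Suboptimality Bounds for Unknown Lipschitz Systems with Polynomial Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a short-horizon optimal control problem can be solved using only the data from one ongoing trial. The unknown dynamics are bounded, Lipschitz in the state, and polynomial of degree $D$ in the input, with linear terms allowed. The state and its derivative are sampled exactly with a small time step $\tau$. Djeumou and Topcu give a suboptimality bound of order $\tau$ for such systems. We determine how far this order can be improved for fixed horizons of at least two inputs and systems with at least four states.

For general Lipschitz costs, no deterministic controller improves the order at every step. For Lipschitz costs whose input dependence is absent or scaled by $\tau$, the best deterministic per-step guarantee, after a fixed start-up, has order $\tau^{1+1/(D+1)}$. The best average over a trial of unit duration then has order $\tau^{1+(D+1)/(2D+1)}$, even with randomization. For these costs and dynamics that depend on $k\ge2$ angles, we also find the sharp dependence on the trial length, from $\tau^{-1}$ to $\tau^{-k}$ steps, and the sharp deterministic trade-off between the two guarantees. A horizon of one input, by contrast, admits an average of order $\tau^2$ up to logarithms.

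## 1. Introduction

A controller that learns during a single trial must use the same inputs to pursue its task and to find out how the system responds. Djeumou and Topcu (2022) address this problem for Lipschitz dynamics with polynomial dependence on the input. Their algorithm repeatedly solves a short-horizon optimal control problem with a learned model. They bound its suboptimality by the widths of over-approximated reachable sets, and they remark that learning calls for occasional suboptimal inputs.

Their bound does not say what those inputs must cost. The sets in the bound contain the states reachable under *all* inputs. Whenever the input affects the velocity, their widths therefore remain of order $\tau$, the time step, however much data arrive.

We prove matching upper and lower bounds on the true excess cost of the computed plan. The results concern bounded dynamics that depend on $k\ge2$ angles among $n\ge k+2$ states, with input monomials of degree at most $D$ that include the linear ones. The horizon is fixed and contains at least two inputs, the time step is small, and the trial has $T$ steps with $\tau^{-1}\le T\le\tau^{-k}$.

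Specifically, suppose that the cost is Lipschitz and that its input dependence is absent or scaled by $\tau$. The minimax average excess cost then has order

$$
\tau\,\min\Big\{\tau^{\frac{D+1}{2D+1}},\ \big(\tau/T^{D}\big)^{\frac1{(k+1)D+1}}\Big\}.
$$

The lower bound holds for randomized controllers, noiseless data, and a convex cost. It holds even if only the applied input is judged and an oracle completes the plan.

For deterministic controllers, we also determine the price of a guarantee that holds at every step after a fixed start-up. A guarantee of order $\tau\rho$ is possible exactly when $\rho$ is at least of order $\tau^{1/(D+1)}$. Imposing it adds a term of order $\tau^2\rho^{-D}$ to the minimax average. If the input dependence of the cost is not scaled, the order $\tau$ cannot be improved at every step.

The obstruction comes from looking ahead. A receding-horizon controller plans inputs that it may never apply, yet their unknown effect determines the best input to apply now. With a one-input horizon, an optimistic controller achieves an average of $O(\tau^2\log^2(1/\tau))$, which is smaller by a power of $\tau$ throughout the range above.

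**Related Work.** The closest results are upper bounds. Djeumou et al. (2023) treat control-affine systems and one-step problems, and Djeumou and Topcu (2022) add polynomial inputs and longer horizons. Mesbah and Verginis (2026) use the same differential inclusions for safety. Ornik et al. (2017) learn control-affine dynamics through small input perturbations, balancing their size against the estimation error for an instantaneous objective. We adopt that idea, and for $D=1$ our per-step upper bound reflects the same balance. To our knowledge, the lower bounds, the sharp average rate, and the trade-off proved here are new, including for $D=1$.

Lower bounds for learning-based control are known for online linear-quadratic regulation (Simchowitz and Foster, 2020) and for linear predictive control from offline data (He et al., 2026). They concern finitely many parameters and stochastic noise. Xie and Guo (2000) use adversarial Lipschitz functions to establish limits on stabilization. In our construction, small Lipschitz variations of the drift take the place of noise.

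Several tools come from online learning and statistics. We use independent signs on a grid of bumps, following Assouad (1983) and its use for bandits by Rigollet and Zeevi (2010). The contrast between the two horizons resembles that between local and global observability in partial monitoring (Bartók et al., 2014). The one-input bound adapts the eluder argument of Russo and Van Roy (2013) and the determinant-doubling argument of Awerbuch and Kleinberg (2008).

## 2. Background

**Notation.** For a vector or matrix, $|\cdot|$ is the largest absolute entry, and $\|\cdot\|_1$ is the vector $1$-norm. We write $\Sigma u=\sum_lu_l$, $\mathbf 1=(1,\dots,1)$, $a_+=\max\{a,0\}$, and $\operatorname{sat}$ for the projection onto $[-1,1]$. The first $k$ state coordinates are angles of period one, and

$$
\operatorname{dist}(x,x')=\max_{i\le k}\ \min_{l\in\mathbb Z}|x_i-x_i'-l|.
$$

The positive constants $C$ and $\kappa$ may change from line to line. They depend only on the dimensions, the input monomials, the horizon, and the Lipschitz constant of the cost. The same holds for the threshold implicit in "small $\tau$."

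**Lipschitz Extension.** A real $L$-Lipschitz function on a subset of a metric space has an $L$-Lipschitz extension to the whole space (McShane, 1934). Truncating the extension preserves any bound on its absolute value.

**Coupling.** Two distributions at total variation distance $p$ admit a coupling whose samples differ with probability $p$. The uniform distributions on two translates of $[-1,1]^2$ are at distance at most $h$ if the centers differ by at most $h$ in each coordinate.

## 3. Problem Formulation

We consider the dynamics

$$
\dot x=f(x)+\sum_{p=1}^d g_p(x)\,u[\alpha^p]=G(x)\phi(u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U=[-1,1]^m. \tag{1}
$$

Here $u[\alpha]=u_1^{\alpha_1}\cdots u_m^{\alpha_m}$, $\phi(u)=(1,u[\alpha^1],\dots,u[\alpha^d])$, and $G=[f,g_1,\dots,g_d]$ is unknown. The known monomials are distinct and nonconstant, and they include $u_1,\dots,u_m$. Their largest total degree is $D$. We fix $k\ge2$ and $n\ge k+2$.

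**Assumption 1 (Lipschitz dependence on $k$ angles).** For all $x,x'$, we have $|G(x)|\le1$ and $|G(x)-G(x')|\le\operatorname{dist}(x,x')$.

**Assumption 2 (Scaled input dependence).** The known cost satisfies

$$
|c(x,u,x')-c(\tilde x,\tilde u,\tilde x')|\le L_c\big(|x-\tilde x|+\tau|u-\tilde u|+|x'-\tilde x'|\big).
$$

Assumption 1 includes the side information that only $k$ coordinates affect the vector field. Assumption 2 covers Lipschitz costs on the states, such as the distance to a target, together with input penalties integrated over a time step.

A *plan* is a sequence $\mathbf v=(v^0,\dots,v^N)\in\mathcal U^{N+1}$. Starting from $x_0=x$ and holding each input for time $\tau$ produces states $x_1,\dots,x_{N+1}$. Define

$$
J(x;\mathbf v)=\sum_{q=0}^Nc(x_q,v^q,x_{q+1}),\qquad J^*(x)=\min_{\mathbf v}J(x;\mathbf v).
$$

The trial starts at $x^1=0$. At time $t_j=(j-1)\tau$, the controller knows $x^j$ and the samples $(x^i,\dot x^i,u^i)$ for $i<j$, where $\dot x^i=G(x^i)\phi(u^i)$. It outputs a plan $\mathbf v^j$ and applies its first input $u^j$. We measure the *plan gap* and the *input gap*

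$$
\Gamma_j=J(x^j;\mathbf v^j)-J^*(x^j),\qquad
\gamma_j=\min_{\mathbf v:\,v^0=u^j}J(x^j;\mathbf v)-J^*(x^j).
$$

Their averages over $j=1,\dots,T$ are $\bar\Gamma$ and $\bar\gamma$. Since $0\le\gamma_j\le\Gamma_j$, upper bounds on $\Gamma_j$ and lower bounds on $\gamma_j$ apply to both.

Djeumou and Topcu (2022, Section 5) state their bound for the difference between the true and modeled optimal costs. Their proof bounds the modeling error of every fixed plan. It thus also bounds the plan gap of a model-optimal plan, with an additional factor of two.

**Problem 1.** Characterize the smallest per-step and average gaps that a controller can guarantee for all systems satisfying Assumption 1.

*In all results below, $\tau$ is small and $\tau^{-1}\le T\le\tau^{-k}$.* The controller may know $\tau$ and $T$. For $r>0$, set

$$
\delta(r)=(\tau/r)^{1/D},\qquad K(r)=\max\{r/\tau,\ Tr^k\}.
$$

The unique solution of $rK(r)=\delta(r)$ is

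$$
\varepsilon=\min\Big\{\tau^{\frac{D+1}{2D+1}},\ (\tau/T^D)^{\frac1{(k+1)D+1}}\Big\}. \tag{2}
$$

It satisfies $\tau^{1-D/(kD+D+1)}\le\varepsilon\le\sqrt\tau$. In particular, $\tau/\varepsilon\to0$ uniformly in $T$.

## 4. Near-Optimal Control via Sparse Probing

In this section, we first show that small perturbations make any $d+1$ inputs informative. We then use such perturbations whenever the state leaves the region in which the model is accurate. All proofs are in the supplementary material.

**Lemma 1 (Excitation around arbitrary inputs).** *Let $\hat u^0,\dots,\hat u^d\in\mathcal U$ and $0<\delta\le1$. Choose $u^i\in\mathcal U$ with $|u^i-\hat u^i|\le\delta$ to maximize $|\det\Phi|$, where $\Phi=[\phi(u^0),\dots,\phi(u^d)]$. Then $\Phi$ is invertible and $|\Phi^{-1}|\le C\delta^{-D}$.*

Determinant maximization is the classical Fekete-point construction, also used for interpolation in derivative-free optimization (Conn et al., 2009). Here each point has its own center, because the optimal input can jump between steps. The centers must be known in advance, so we obtain them by simulation.

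For a matrix $A$, let $J_A(x;\mathbf v)$ be the cost of a plan under the model $\hat x_{q+1}=\hat x_q+\tau A\phi(v^q)$ with $\hat x_0=x$.

**Algorithm 1 (Control with sparse probing).** The parameter is a radius $r\in[\tau,1]$. The memory, initially empty, holds pairs consisting of a state, called an *anchor*, and a matrix. Repeat the following until the trial ends, with $j$ the current step.

1. Select the stored pair $(\bar x,A)$ that minimizes $\operatorname{dist}(x^j,\bar x)$. If the memory is empty, set $A=0$ and go to line 3.
2. If $\operatorname{dist}(x^j,\bar x)\le r$, output a minimizer of $J_A(x^j;\cdot)$ and return to line 1 at the next step.
3. Set $\hat x^0=x^j$. For $i=0,\dots,d$, let $\hat{\mathbf v}^i$ minimize $J_A(\hat x^i;\cdot)$, call its first input $\hat u^i$, and set $\hat x^{i+1}=\hat x^i+\tau A\phi(\hat u^i)$.
4. Apply Lemma 1 with $\delta=\delta(r)$ to obtain $u^j,\dots,u^{j+d}$ and $\Phi$. At step $j+i$, output $\hat{\mathbf v}^i$ with its first input replaced by $u^{j+i}$.
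5. After this *probing block*, compute $[\dot x^j,\dots,\dot x^{j+d}]\Phi^{-1}$, clip its entries to $[-1,1]$, and store it with anchor $x^j$.

**Theorem 1 (Suboptimality of sparse probing).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$
\Gamma_j\le C\tau\big(r+\delta(r)\big)\quad\text{for }j>d+1,\qquad
\bar\Gamma\le C\tau\Big(r+\frac{\delta(r)}{K(r)}\Big).
$$

*In particular, $r=\varepsilon$ gives $\bar\Gamma\le C\tau\varepsilon$.*

Probes of amplitude $\delta(r)$ identify the local dynamics to accuracy $O(r)$, and a fraction $O(1/K(r))$ of the steps are probes. The rate (2) balances these two contributions.

**Remark 1 (Noise and other state spaces).** Derivative errors of order $\tau$ and state errors of order $\tau^2$ change only the constants in the proof. Periodicity is used only to count anchors. If $\operatorname{dist}$ is replaced by $|x-x'|$ in Assumption 1 and in the algorithm, Theorem 1 holds with $K(r)=r/\tau$.

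## 5. Limits of Approximate Optimal Control

In this section, we construct systems in which the drift conceals the effect of weak probes. We then show that a convex cost forces the controller to learn the concealed quantity.

**Hard systems.** Write $x=(s,y,z)\in\mathbb R^k\times\mathbb R\times\mathbb R$, and keep any further coordinates at zero. Let $\beta=(T\tau)^{1/(k-1)}\in[1,1/\tau]$ and consider

$$
\dot s=\tfrac12(1,\beta^{-1},\dots,\beta^{1-k}),\qquad \dot y=\Sigma u,\qquad \dot z=\zeta(s)+\xi(s)\mu(u). \tag{3}
$$

The known polynomial $\mu$ is a combination of the entries of $\phi$ with coefficients in $[-1,1]$. Only $\xi$ and $\zeta$ are unknown. We call a function *admissible* if it is $\frac12$-Lipschitz for $\operatorname{dist}$ and bounded in absolute value by $1/(4D)$. Admissible $\xi,\zeta$ give a system satisfying Assumption 1. The *null system* has $\xi=\zeta=0$.

The path $s(t)$ does not depend on the inputs. Let $\bar\xi_j$ and $\bar\zeta_j$ be the averages of $\xi(s(t))$ and $\zeta(s(t))$ over $[t_j,t_{j+1}]$. Set $\lambda=1/64$. For $0<h\le1/(16D)$, define the admissible function

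$$
\xi_h(s)=\min\Big\{h,\ \tfrac12\big(\min_{l\in\mathbb Z}|s_1-l|-\tfrac18\big)_+\Big\}.
$$

Along the path, it vanishes for $t\le1/4$ and equals $h$ for $t\in[1/2,3/2]+2\mathbb Z$.

**Lemma 2 (Concealment by the drift).**

*(a) For $t,t'\in[0,T\tau]$, we have $\operatorname{dist}(s(t),s(t'))\ge\frac12\min\{|t-t'|,1/\beta\}$.*

*(b) For any $a_j,b_j\in[-1,1]$, some admissible $\zeta$ satisfies $\zeta(s^j)=\lambda\tau a_j$ and $\bar\zeta_j=\lambda\tau b_j$ for all $j\le T$.*

*(c) Suppose that a deterministic controller on the null system applies inputs with $h|\mu(u^j)|\le\lambda\tau$ whenever $t_{j+1}>1/4$. For each choice $\xi=\pm\xi_h$, some admissible $\zeta$ produces exactly the same data and plans as the null system.*

Thus exact measurements can behave as if the derivative had noise of order $\tau$. The next lemma quantifies the probing needed to overcome this effect. Let the controller also announce an estimate $w_j$ of $\xi(s^j)$ at step $j$. Given a reference input $u^\circ$, define

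$$
\mathcal L=\sum_{j=1}^T\Big(\|u^j-u^\circ\|_1+\min\{|w_j-\xi(s^j)|,1\}\Big).
$$

**Lemma 3 (Cost of information).** *Suppose that $|\mu(u)|\le\|u-u^\circ\|_1^D$ on $\mathcal U$. There is a function $\psi\ge0$, independent of the controller, such that every randomized controller has $\mathbb E\mathcal L\ge\kappa T\varepsilon$ for some admissible $\xi,\zeta$ with $|\xi|=\psi$.*

**A cost that requires prediction.** For $N\ge1$, consider

$$
c^\star(x,u,x')=(2N+2)\big(y-N(y'-y)\big)+(y'-y)+2(z'-z-y)_++2N\tau\sum_{l\ge2}|u_l|. \tag{4}
$$

This cost is convex and satisfies Assumption 2 with $L_c$ depending only on $m$ and $N$. For $m=1$, it depends on neither $u$ nor $\tau$.

**Lemma 4 (From control to estimation).** *Let $N\ge1$, let $\mu$ be a monomial of degree $D$ from (1), and let $u^\circ=0$. For admissible $\xi,\zeta$, set*

$$
w_j=y^j/\tau,\qquad\theta_j=\bar\xi_{j+1}+\bar\zeta_{j+1},\qquad u^{*j}=(\operatorname{sat}(\theta_j-w_j),0,\dots,0).
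$$

*With the cost $c^\star$, every input sequence satisfies*

$$
\gamma_j\ge\frac\tau2\|u^j-u^{*j}\|_1,\qquad \mathcal L\le\frac6\tau\sum_{j=1}^T\gamma_j+CT\tau. \tag{5}
$$

An optimal plan uses the input $\mathbf 1$ at every stage after the first. Its first input positions $y$ according to the effect that $\mathbf 1$ would have on $z$. Under receding-horizon execution, however, the applied inputs stay near zero, where $\mu$ vanishes to order $D$.

**Theorem 2 (Average lower bound).** *Let $N\ge1$ and take the cost $c^\star$. For every randomized controller, some system satisfying Assumption 1 has*

$$
\mathbb E\bar\gamma\ge\kappa\tau\varepsilon.
$$

*If the monomials include $u_1,u_1^2,\dots,u_1^D$, the same bound holds for $\mathbb E\bar\Gamma$ with the linear cost $c=y+z'-z$.*

Theorems 1 and 2 show that the minimax average gap has order $\tau\varepsilon$ for the worst cost under Assumption 2. Randomization does not improve this order. Neither does a longer trial, until its duration $T\tau$ exceeds order $\tau^{-(k-1)(D+1)/(2D+1)}$.

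**Guarantees at every step.** Attaining the best average requires occasional large probes. The next result gives the price of excluding them.

**Theorem 3 (Per-step and average trade-off).** *Let $N\ge1$.*

*(a) Take the cost $c^\star$ and $\rho>0$. Suppose that a deterministic controller guarantees $\gamma_j\le\tau\rho$ for $d+1<j\le T$ on every system satisfying Assumption 1. Then $\rho\ge\kappa\tau^{1/(D+1)}$, and on some such system*

$$
\bar\gamma\ge\kappa\tau\big(\varepsilon+\tau\rho^{-D}\big).
$$

*(b) Let $\tau^{1/(D+1)}\le\rho\le1$. Under Assumptions 1 and 2, Algorithm 1 with $r=\max\{\varepsilon,\tau\rho^{-D}\}$ satisfies $\Gamma_j\le C\tau\rho$ for $j>d+1$ and $\bar\Gamma\le C\tau(\varepsilon+\tau\rho^{-D})$.*

The scaling in Assumption 2 cannot be dropped from part (b).

**Proposition 1 (Unscaled input penalties).** *Let $N\ge1$ and consider the Lipschitz cost*

$$
c=y+z'-z+P(u),\qquad P(u)=\min\{\|u+\mathbf 1\|_1,\|u-\mathbf 1\|_1\}.
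$$

*For every deterministic controller, some control-affine system satisfying Assumption 1 has $\Gamma_j\ge\tau/(32D)$ at a step $d+1<j\le T$.*

Hence the order $\tau$ obtained from Djeumou and Topcu's bound is optimal as a deterministic per-step guarantee over their full class of Lipschitz costs. For $T=\lceil1/\tau\rceil$, all trajectories of (3) remain in a fixed box, so the lower bounds also apply with their bounded state space.

**The role of the horizon.** Finally, we show that the condition $N\ge1$ in Theorem 2 is necessary.

**Theorem 4 (One-input horizon).** *Let $N=0$. Under Assumptions 1 and 2, a deterministic controller achieves $\bar\Gamma\le C\tau^2\log^2(1/\tau)$.*

With a single planned input, an optimistic prediction is tested immediately. It is either accurate or yields new information.

## 6. Examples

The table evaluates the bounds under Assumptions 1 and 2 for $T=\lceil1/\tau\rceil$. Per-step guarantees refer to deterministic controllers after the first $d+1$ steps. The entries for $N\ge1$ are sharp up to constants.

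| Quantity | $D=1$ | $D=2$ | $D=3$ |
|---|---|---|---|
| Best per-step guarantee, $N\ge1$ | $\tau^{3/2}$ | $\tau^{4/3}$ | $\tau^{5/4}$ |
| Best average, $N\ge1$ | $\tau^{5/3}$ | $\tau^{8/5}$ | $\tau^{11/7}$ |
| Best per-step guarantee compatible with that average | $\tau^{4/3}$ | $\tau^{6/5}$ | $\tau^{8/7}$ |
| Achievable average for $N=0$, up to logarithms | $\tau^2$ | $\tau^2$ | $\tau^2$ |

Even for control-affine systems, no deterministic controller attains the first two rows simultaneously.

## 7. Conclusion

This paper determines the order of the suboptimality that single-trial learning imposes on short-horizon control, under the stated assumptions on the dynamics and cost. One additional planned input changes the attainable power of the time step, and the new power depends on the input degree.

The gaps are measured at the visited states and do not describe long-horizon regret. The upper bounds assume exact solutions of finite-dimensional optimization problems, and we do not analyze their running time. We leave open the sharp rates for trials longer than $\tau^{-k}$ steps, for larger measurement noise, and for randomized per-step guarantees.

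## References

- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.
- A. Conn, K. Scheinberg, and L. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.
- F. Djeumou and U. Topcu. Learning to reach, swim, walk and fly in one trial. *L4DC*, 2022. arXiv:2106.10533.
- F. Djeumou, A. Vinod, E. Goubault, S. Putot, and U. Topcu. On-the-fly control of unknown systems: From side information to performance guarantees through reachability. *IEEE Trans. Autom. Control*, 2023. arXiv:2011.05524.
- J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson. Fundamental limits of data-driven predictive control. arXiv:2611.15289, 2026.
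- E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.
- A. Mesbah and C. Verginis. Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning. arXiv:2612.28358, 2026.
- M. Ornik, A. Israel, and U. Topcu. Control-oriented learning on the fly. arXiv:1709.04889, 2017.
- P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
- L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Autom. Control*, 2000.

---

# Supplementary Material

## Proof of Lemma 1

Let $B_i=\{u\in\mathcal U:|u-\hat u^i|\le\delta\}$. This set contains the image of $\mathcal U$ under

$$
u\mapsto(1-\delta/2)\hat u^i+(\delta/2)u.
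$$

Suppose that a polynomial of total degree at most $D$ is bounded by one on $B_i$. Its composition with this map is bounded by one on $\mathcal U$, so the coefficients of the composition are at most $C$ by equivalence of norms. Inverting the map shows that the original coefficients are at most $C\delta^{-D}$.

Each $B_i$ has nonempty interior, so $\phi(B_i)$ spans $\mathbb R^{d+1}$. We can therefore choose independent columns successively, and the maximal determinant is nonzero.

By Cramer's rule, $(\Phi^{-1}\phi(u))_i$ is the factor by which $\det\Phi$ changes when column $i$ is replaced by $\phi(u)$. Maximality bounds this polynomial by one in absolute value on $B_i$. Its coefficients form row $i$ of $\Phi^{-1}$, which proves the claim. ∎

## Proof of Theorem 1

**Prediction error.** True trajectories have speed at most $d+1$. By Assumption 2, every plan therefore has gap at most $C\tau$.

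Suppose that $|A|\le1$ and $|A-G(x)|\le e$. Run the true system from $x$ with inputs $\mathbf v$, and the model from $\tilde x$ with inputs $\tilde{\mathbf v}$, for at most $N+d+1$ steps. Along the true trajectory, $|G(x(t))-A|\le e+C\tau$. Since $\phi$ is Lipschitz, integration gives

$$
|x_q-\hat x_q|\le|x-\tilde x|+C\tau\big(e+\tau+|\mathbf v-\tilde{\mathbf v}|\big). \tag{6}
$$

By Assumption 2, a constant times the right-hand side bounds $|J(x;\mathbf v)-J_A(\tilde x;\tilde{\mathbf v})|$. Taking equal plans also bounds the difference of the two optimal values. Thus, if $\tilde{\mathbf v}$ minimizes $J_A(\tilde x;\cdot)$,

$$
J(x;\mathbf v)-J^*(x)\le C|x-\tilde x|+C\tau\big(e+\tau+|\mathbf v-\tilde{\mathbf v}|\big). \tag{7}
$$

**Model accuracy.** Let $A'$ be the matrix computed in line 5 before clipping. The columns of $(A'-G(x^j))\Phi$ are $(G(x^{j+i})-G(x^j))\phi(u^{j+i})$, and each has size at most $C\tau$. Lemma 1 gives

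$$
|A'-G(x^j)|\le C\tau\delta(r)^{-D}=Cr.
$$

Clipping does not increase the error. This estimate does not depend on the accuracy of earlier models.

After the first block, line 1 always finds an anchor within distance $r+C\tau$. Indeed, either the previous state was within $r$ of an anchor, or a block has just ended. Hence the matrix in use at every step $j>d+1$ is within $Cr$ of $G(x^j)$.

**Gaps.** At a step handled by line 2, inequality (7) gives $\Gamma_j\le C\tau r$. In any block after the first, (6) gives $|x^{j+i}-\hat x^i|\le C\tau(r+\delta(r))$. Then (7) gives $\Gamma_{j+i}\le C\tau(r+\delta(r))$.

**Number of blocks.** Distinct anchors are more than $r$ apart, so there are at most $\lceil1/r\rceil^k$ of them. The speed bound also limits their number to $1+(d+1)T\tau/r$. Since $T\tau\ge1\ge r$, there are at most $CT/K(r)$ blocks. Therefore

$$
\sum_j\Gamma_j\le C\tau\big(1+Tr+T\delta(r)/K(r)\big).
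$$

The result follows from $1\le Tr$. ∎

## Proof of Lemma 2

(a) Let $\Delta=|t-t'|\le\beta^{k-1}$, and let $i$ be the smallest index with $\Delta\beta^{1-i}\le1$. Coordinate $i$ changes by $\Delta\beta^{1-i}/2\le1/2$, so this change equals its distance to $\mathbb Z$. It is $\Delta/2$ if $i=1$, and it exceeds $1/(2\beta)$ otherwise.

(b) Define

$$
\chi_0(t)=\tfrac12(\cos2\pi t+\cos4\pi t)\ \text{ on }[-\tfrac12,\tfrac12],\qquad
\chi_1(t)=1-\cos2\pi t\ \text{ on }[0,1],
$$

and extend both by zero. They are Lipschitz with constants $3\pi$ and $2\pi$. The function $\chi_0$ equals one at zero and has integral zero over each half of its support. The function $\chi_1$ vanishes at the integers and has integral one. Hence

$$
Z(t)=\lambda\tau\sum_{j=1}^T\Big(a_j\chi_0\big(\tfrac{t-t_j}\tau\big)+b_j\chi_1\big(\tfrac{t-t_j}\tau\big)\Big)
$$

has the required values and averages. Moreover, $|Z|\le3\lambda\tau$ and $Z$ is $5\pi\lambda$-Lipschitz. Part (a) and $1/\beta\ge\tau$ give

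$$
|Z(t)-Z(t')|\le16\lambda\min\{|t-t'|,\tau\}\le\tfrac12\operatorname{dist}(s(t),s(t'))
$$

on $[0,T\tau]$. Setting $\zeta(s(t))=Z(t)$ and applying Lipschitz extension yields an admissible function.

(c) Let $u^j$ be the inputs on the null system. Apply part (b) with

$$
(a_j,b_j)=-\frac{\mu(u^j)}{\lambda\tau}\big(\xi(s^j),\bar\xi_j\big).
$$

These numbers vanish when $t_{j+1}\le1/4$ and otherwise lie in $[-1,1]$ by hypothesis. Under the input $u^j$, the resulting system has $\dot z^j=0$ and $z^{j+1}=z^j$. By induction on $j$, its data and plans agree with those of the null system. ∎

## Proof of Lemma 3

**A random system.** Let $r=1/\lceil1/\varepsilon\rceil$, so that $\varepsilon/2\le r\le\varepsilon$ and $\tau<r$. Divide the torus $\mathbb R^k/\mathbb Z^k$ into a grid of open cubes $B$ of side $r$. Let $\psi_B(s)$ be the distance from $s$ to the complement of $B$, and set $\Psi_B=\sum_{j\le T}\psi_B(s^j)$.

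The mean of $\psi_B$ over $B$ is $r/(2k+2)$. Averaging over translations of the grid, we can fix one for which

$$
\sum_B\Psi_B\ge\frac{Tr}{2k+2}. \tag{8}
$$

Set $\psi=\lambda\sum_B\psi_B$ and $\xi=\lambda\sum_B\sigma_B\psi_B$, with independent uniform signs $\sigma_B$. This function is $2\lambda$-Lipschitz and bounded by $\lambda r$, hence admissible. Independently, draw all $a_j,b_j$ independently and uniformly from $[-1,1]$, and obtain $\zeta$ from Lemma 2(b).

We bound the expectation of $\mathcal L$ over this random system. By conditioning on the controller's randomness, we may assume that it is deterministic.

**Time spent in a cube.** Let $I_B$ be the set of steps $j\le T$ for which $s([t_j,t_{j+1}])$ meets $B$. Each step belongs to at most $2^k$ of these sets.

For $j\in I_B$, the point $s^j$ lies in a fixed cube of side $2r$. Cover that cube by $C\max\{1,(r\beta)^k\}$ cubes of side $h_0=\min\{r,1/(4\beta)\}\ge\tau/4$. By Lemma 2(a), any two visits to one small cube are at most $2h_0$ apart in time. Each small cube thus contains at most $Ch_0/\tau$ samples.

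The total is at most $Cr/\tau$ if $r\beta\le1$, and at most $Cr^k\beta^{k-1}/\tau=CTr^k$ otherwise. Hence $I_B$ has at most $CK(r)$ elements. With $\rho_0=(\tau/(2r))^{1/D}$, the inequality $r\le\varepsilon$ gives

$$
\Psi_B\le CrK(r)\le C\delta(r)\le C\rho_0. \tag{9}
$$

**Coupling two signs.** Fix $B$ and condition on all signs except $\sigma_B$. Apart from quantities determined by time and the inputs, the new data from step $j$ are

$$
\frac1{\lambda\tau}\Big(\dot z^j,\frac{z^{j+1}-z^j}\tau\Big)
=(a_j,b_j)+\frac{\mu(u^j)}{\lambda\tau}\big(\xi(s^j),\bar\xi_j\big).
$$

Given the signs and the past, this vector is uniform on a translate of $[-1,1]^2$.

Construct one run for each value of $\sigma_B$, coupling the new data optimally at each step while the histories agree. If they agree before step $j$, the runs use the same $u^j$ and $w_j$. They cannot separate at that step unless $j\in I_B$. For $j\in I_B$, the bound $\psi_B\le r/2$ shows that they separate with conditional probability at most

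$$
(r/\tau)|\mu(u^j)|\le(r/\tau)\|u^j-u^\circ\|_1^D.
$$

Call step $j$ *cheap* if the histories agree before it and

$$
\sum_{i\in I_B,\ i\le j}\|u^i-u^\circ\|_1\le\rho_0.
$$

The probability of separation at a cheap step is at most

$$
\frac r\tau\,\mathbb E\sum_{j\in I_B\text{ cheap}}\|u^j-u^\circ\|_1^D\le\frac r\tau\rho_0^D=\frac12.
$$

**Loss in a cube.** Define

$$
\mathcal L_B=\sum_{j\in I_B}\|u^j-u^\circ\|_1+\sum_{j:\,s^j\in B}\min\{|w_j-\xi(s^j)|,1\}.
$$

Suppose that the runs do not separate at a cheap step. If some step is not cheap, they apply the same inputs up to and including the first such step. Both then have $\mathcal L_B>\rho_0$.

Otherwise, they announce the same estimates throughout. For $|a|\le1/2$ and any $w$,

$$
\min\{|w-a|,1\}+\min\{|w+a|,1\}\ge2|a|. \tag{10}
$$

The two values of $\mathcal L_B$ then sum to at least $2\lambda\Psi_B$. Averaging over the signs and using (9), we obtain

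$$
\mathbb E\mathcal L_B\ge\tfrac12\min\{\rho_0,\lambda\Psi_B\}\ge\kappa\Psi_B.
$$

Since $\sum_B\mathcal L_B\le2^k\mathcal L$, inequality (8) gives $\mathbb E\mathcal L\ge\kappa T\varepsilon$. This remains true after averaging over the controller's randomness. Some fixed realization of $(\xi,\zeta)$ therefore satisfies the claim. ∎

## Proof of Lemma 4

**Later inputs.** Fix $j$ and write $w=w_j$. Under a plan $\mathbf v$, we have $y_q/\tau=w+\sum_{i<q}\Sigma v^i$. Up to a term independent of the plan, summing (4) gives

$$
\frac{J(x^j;\mathbf v)}\tau=\sum_{q=0}^N\Big[\big(1-(2N+2)q\big)\Sigma v^q+2N\sum_{l\ge2}|v_l^q|
+2\Big(\bar\zeta_{j+q}+\bar\xi_{j+q}\mu(v^q)-w-\sum_{i<q}\Sigma v^i\Big)_+\Big].
$$

Increase one coordinate of $v^q$, where $q\ge1$. The linear term has slope at most $-2N-1$, and the input penalty has slope at most $2N$. The positive-part term at stage $q$ has slope at most $2D|\bar\xi_{j+q}|\le1/2$, while those at later stages do not increase. The cost therefore decreases. Whatever the first input, the best completion is $v^1=\dots=v^N=\mathbf 1$.

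**The first input.** With this completion and $v^0=u$, the normalized cost equals, up to a constant,

$$
Q(u)=F(w+\Sigma u)+2N\sum_{l\ge2}|u_l|+2(\bar\zeta_j+\bar\xi_j\mu(u)-w)_+,
$$

where

$$
F(a)=a+2\sum_{q=1}^N\big(\theta_{j+q-1}-(q-1)m-a\big)_+.
$$

All $\theta_i$ lie in $[-1/2,1/2]$, so $\theta_j$ is the largest breakpoint of $F$. The slope of $F$ is $1$ to its right and lies in $[1-2N,-1]$ to its left.

Consider the first two terms of $Q$. Setting $u_2,\dots,u_m$ to zero lowers their sum by at least $\sum_{l\ge2}|u_l|$, because $F$ is $(2N-1)$-Lipschitz. Moving $u_1$ to $\operatorname{sat}(\theta_j-w)$ then lowers it by at least $|u_1-u_1^{*j}|$. The last term of $Q$ is $\frac12$-Lipschitz for $\|\cdot\|_1$. Therefore

$$
Q(u)-Q(u^{*j})\ge\tfrac12\|u-u^{*j}\|_1,
$$

which proves the first inequality in (5).

**Summation along the trial.** Let $e_j=\|u^j-u^{*j}\|_1$ and $\nu_j=|w_j-\theta_j|$. Since $w_{j+1}=w_j+\Sigma u^j$,

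$$
|w_{j+1}-\theta_j|\le(\nu_j-1)_++e_j,\qquad \|u^j\|_1\le\min\{\nu_j,1\}+e_j. \tag{11}
$$

We have $|\theta_{j+1}-\theta_j|\le C\tau$ and $\nu_1\le1/2\le T\tau$. Telescoping the first inequality in (11) gives

$$
\sum_j\min\{\nu_j,1\}\le\sum_je_j+CT\tau.
$$

Together with the second inequality and $e_j\le2\gamma_j/\tau$, this yields

$$
\sum_j\Big(\|u^j\|_1+\min\{|w_j-\theta_j|,1\}\Big)\le\frac6\tau\sum_j\gamma_j+CT\tau.
$$

Finally, $|\theta_j-\xi(s^j)|\le C\tau+\sup|\zeta|$. The second inequality in (5) therefore follows when $|\zeta|\le\tau$. ∎

**This last step narrows the statement of Lemma 4:** its second inequality requires $|\zeta|\le\tau$ in addition to admissibility. Every application below meets this condition. The drifts in Lemmas 2(c) and 3 come from Lemma 2(b), where we truncate the extension to $|\zeta|\le3\lambda\tau$. No theorem is affected.

## Proof of Theorem 2

For the cost $c^\star$, the number $w_j=y^j/\tau$ is known at step $j$. A monomial of degree $D$ satisfies $|\mu(u)|\le\|u\|_1^D$. Lemmas 3 and 4 thus give a system, with $|\zeta|\le\tau$, for which

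$$
\frac6\tau\,\mathbb E\bar\gamma\ge\kappa\varepsilon-C\tau.
$$

The first claim follows because $\tau/\varepsilon\to0$.

For the linear cost, take $\mu(u)=((1+u_1)/2)^D$ and $u^\circ=-\mathbf 1$. Up to a term independent of the plan,

$$
\frac{J(x^j;\mathbf v)}\tau=\sum_{q=0}^N\Big((N-q)\|v^q+\mathbf 1\|_1+\bar\xi_{j+q}\mu(v^q)\Big). \tag{12}
$$

The stages can be minimized separately. Stage zero exceeds its minimum by at least $\frac12\|u^j+\mathbf 1\|_1$. Stage $N$ exceeds its minimum by at least

$$
\xi(s^j)\mu(v^N)-\min\{\xi(s^j),0\}-C\tau,
$$

where $v^N$ is the last input of the announced plan.

Let the controller announce $w_j=\psi(s^j)$ if $\mu(v^N)\le1/2$, and $w_j=-\psi(s^j)$ otherwise. When $|\xi|=\psi$, checking the two signs shows that the last display is at least $\frac14|w_j-\xi(s^j)|-C\tau$. Thus $\sum_j\Gamma_j\ge\tau(\mathcal L/4-CT\tau)$, and Lemma 3 completes the proof. ∎

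## Proof of Theorem 3

(a) If $\rho>1/4$, then $\tau\rho^{-D}\le4^D\tau\le\varepsilon$, and Theorem 2 suffices. Assume that $\rho\le1/4$, and use the systems and notation of Lemma 4.

On the null system, $\theta_j=0$ and $e_j\le2\rho\le1/2$ for $j>d+1$. Also, $|w_{d+2}|\le m(d+1)$. By (11), $|w_j|$ decreases by at least $1/2$ per step until it is at most one. From the next step on, it is at most $2\rho$. Hence $\|u^j\|_1\le4\rho$ after a number of steps that depends only on $m$ and $d$.

For small $\tau$, Lemma 2(c) therefore applies with

$$
h=\min\{\lambda\tau(4\rho)^{-D},\ 1/(16D)\}.
$$

It gives two systems with $\xi=\pm\xi_h$, with $|\zeta|\le\tau$, and with the same sequence $w_j$.

The set $[1/2,3/2]+2\mathbb Z$ occupies at least two fifths of $[0,T\tau]$. Thus $\xi_h(s^j)=h$ for at least $T/3$ steps when $\tau$ is small. By (10), the two values of $\mathcal L$ sum to at least $2hT/3$. By (5), one of the systems has

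$$
\bar\gamma\ge\tau(h/18-C\tau). \tag{13}
$$

The first $d+1$ gaps are at most $C\tau$. The assumed guarantee and $T\ge1/\tau$ therefore give $\bar\gamma\le\tau(\rho+C\tau)$. It follows that $h\le18\rho+C\tau$.

If $\rho<\kappa\tau^{1/(D+1)}$, however, then

$$
h\ge\min\{\lambda(4\kappa)^{-D}\tau^{1/(D+1)},\ 1/(16D)\}.
$$

This is a contradiction for sufficiently small $\kappa$ and $\tau$. Hence $\rho\ge\kappa\tau^{1/(D+1)}$, and consequently $h=\lambda\tau(4\rho)^{-D}$ for small $\tau$. Taking the larger of (13) and the bound in Theorem 2, and using $\tau/\varepsilon\to0$, proves the average bound.

(b) The choice of $r$ gives $\delta(r)\le\rho$. We also have $r\le\rho$, since $\tau\rho^{-D}\le\rho$ and $\varepsilon\le\sqrt\tau\le\rho$. Finally, $r\ge\varepsilon$ implies $\delta(r)/K(r)\le\varepsilon$. Theorem 1 gives both claims. ∎

## Proof of Proposition 1

Use (3) with $\mu(u)=(1+u_1)/2$, and let $h=1/(16D)$. The normalized cost is (12) with $P(v^q)/\tau$ added at each stage.

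We may assume that $\Gamma_j<\tau h/2$ for all $j>d+1$ on the null system, since otherwise the claim holds. Stage zero then gives

$$
\tau\|u^j+\mathbf 1\|_1+P(u^j)<\tau h/2.
$$

In particular, $\|u^j+\mathbf 1\|_1<1$, so $\|u^j+\mathbf 1\|_1=P(u^j)<\tau h/2$. It follows that $h\mu(u^j)\le\tau h^2/4\le\lambda\tau$. Lemma 2(c) gives two control-affine systems with $\xi=\pm\xi_h$ on which the controller outputs the same plans.

For small $\tau$, choose $d+1<j\le T$ with $[t_{j+N},t_{j+N+1}]\subset[1/2,1]$. The last stage contributes at least $\tau h\mu(v^N)$ to the gap on one system and at least $\tau h(1-\mu(v^N))$ on the other. One of the gaps is therefore at least $\tau h/2=\tau/(32D)$. ∎

## Proof of Theorem 4

**The controller.** Let $C_0=(d+1)^2$ and define

$$
\Theta_j=\big\{A:\ |A|\le1,\ \ |A\phi(u^i)-\dot x^i|\le C_0\tau(j-i)\text{ for all }i<j\big\}.
$$

The speed bound and Assumption 1 imply that $G(x^j)\in\Theta_j$. Choose $(A_j,u^j)\in\Theta_j\times\mathcal U$ to minimize $c(x^j,u,x^j+\tau A\phi(u))$.

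Let $E_j=A_j-G(x^j)$ and $\eta_j=|E_j\phi(u^j)|$. Under any input $u$, the true next state is within $C\tau^2$ of $x^j+\tau G(x^j)\phi(u)$. The minimum above is thus at most $J^*(x^j)+C\tau^2$, and it is within $C\tau(\eta_j+\tau)$ of the true cost of $u^j$. Hence

$$
\Gamma_j\le C\tau(\eta_j+\tau). \tag{14}
$$

**Counting large prediction errors.** Fix an integer $1\le W\le1/\tau$, and divide the trial into at most $2T/W$ windows of at most $W$ steps. Within each window, maintain a basis of $\mathbb R^{d+1}$. Start with $W\tau$ times the standard basis, and replace its vectors only by vectors $\phi(u^i)$ from that window.

Both $A_j$ and $G(x^j)$ belong to $\Theta_j$. At the start of step $j$, every basis vector $b$ therefore satisfies $|E_jb|\le2C_0W\tau$.

Let $C_1=4(d+1)C_0$. If $\eta_j>C_1W\tau$, some coordinate of $\phi(u^j)$ in the basis exceeds two in absolute value. Replace the corresponding vector by $\phi(u^j)$. This more than doubles the absolute determinant, which starts at $(W\tau)^{d+1}\ge\tau^{d+1}$ and never exceeds $(d+1)!$. Consequently,

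$$
\#\{j\le T:\eta_j>C_1W\tau\}\le C(T/W)\log(1/\tau).
$$

The steps with $C_1W\tau<\eta_j\le2C_1W\tau$ thus contribute at most $CT\tau\log(1/\tau)$ to $\sum_j\eta_j$. Since $\eta_j\le2(d+1)\le C_1$, the powers of two $W\le1/\tau$ cover all steps with $\eta_j>C_1\tau$. Summing over them gives $\sum_j\eta_j\le CT\tau\log^2(1/\tau)$, and (14) completes the proof. ∎
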